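# Pin and Shuffle: Near-Optimal Context Reordering for Multi-Hop Reasoning over a Few Needles

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering a prompt is a black-box remedy for position bias. Byerly and Khashabi propose to do it by *anchoring*, which keeps promising documents where the model can see them. Their analysis covers one needle and independent citations. We treat multi-hop reasoning, where one needle may be noticed only when others are well placed. Among $N$ documents, $r$ are needles and the rest are interchangeable. The response may follow any known law that depends on the needles' positions and on one of $M$ hidden contents.

For each number $b$ of parallel batches we define an explicit bottleneck $\kappa_b$. For fixed $r$ and $M$, bounded likelihood ratios, and error $\delta\le\min\{1/N,1/16\}$, the least fixed query budget is $\Theta(\log(1/\delta)/\kappa_b)$. It is attained by pinning a few documents and shuffling the rest. In this regime $r+1$ batches match every adaptive policy up to a constant, and the worst-case price of using $b$ batches is $\Theta(N^{\lfloor r/b\rfloor})$. At constant error and with unrestricted likelihood ratios, $r+1$ batches lose a factor $O(\log N)$, which for two needles is tight up to $\log\log N$.

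## 1. Introduction

Many questions can be answered only by combining several documents. Language models are sensitive to where each piece of evidence sits (Liu et al., 2024), and also to how the pieces are placed relative to one another (Levy et al., 2024; Baker et al., 2024). A document that supplies the second step of an argument may look irrelevant until the first step has been read.

Two remedies need only query access. **Stateless shuffling**, as in Permutation Self-Consistency (PSC; Tang et al., 2024), aggregates responses to random orderings, so all its calls can run in parallel. **Anchoring**, as in Gold Panning (Byerly & Khashabi, 2025), moves likely needles to reliable positions after every call. Its $O(\log N)$ guarantee concerns a single needle, treats positions as independent detectors, and assumes that the policy gives the needle enough evidence per round.

This leaves the main questions about reasoning open. How many queries does a given pattern of bias force? When is anchoring necessary? Could a more elaborate policy do much better?

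We answer these questions for a fixed number of needles, without restricting how the needles interact. The structural assumption is that exchanging two distractors does not change the law of the response.

This symmetry gives a dichotomy. Fix some documents in place and shuffle the others. If moving a needle changes the response appreciably, then every hypothesis that fits the data names that needle, so it can be pinned in the next batch. If moving it does not, the responses can be simulated without knowing where it is, so no policy can aim at it. An optimal search therefore reduces to a short chain of discoveries, and the hardest link sets the cost.

**Contributions.** The constant-factor statements below assume bounded likelihood ratios, error at most $\min\{1/N,1/16\}$, and a budget fixed in advance. All but (3) take $r$ and $M$ as fixed.

1. **Characterization.** We determine the optimal budget up to constants, for every response law and every number of batches (Theorem 3.1).
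2. **Adaptivity.** The benefit of further batches ends at $r+1$. We find the exact order of the worst-case loss for each smaller number (Theorem 3.4).
3. **Scaling.** With more batches, still bounded independently of $N$, the overhead is polynomial in $r$ and $\log M$ (Theorem 3.5).
4. **Finding.** For retrieving interchangeable needles, anchoring beats shuffling with likelihood aggregation by at most a constant. For a chain of hops it can gain a power of $N$ (§4).

## 2. The Pin-and-Shuffle Framework

We give the algorithm first (§2.1), then the model (§2.2–2.3), and then the quantities that govern its cost (§2.4–2.5).

### 2.1 Overview and Algorithm

The algorithm keeps a short list $L$ of suspects. Each batch pins subsets of $L$ and shuffles everything else. The needles of the best-fitting hypothesis then join the list.

> **Algorithm 1: Pin and Shuffle**
>
> **Input:** response laws, number of batches $b\le r+1$, repetition count $n_0$.
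>
> 1. Set $L\gets\emptyset$.
> 2. For $t=1,\dots,b$:
>    - For every $S\subseteq L$ with $|S|\le r$ and every $u\in U(S)$, make $n_0$ queries. Each pins $S$ according to $u$ and orders the other documents uniformly at random.
>    - Let $\hat x_t$ be a maximum-likelihood instance for this batch.
>    - Add the needles of $\hat x_t$ to $L$.
> 3. Return $\hat x_b$.

The set $U(S)$ of pinnings is defined in §2.6. Its size is bounded independently of $N$.

### 2.2 Documents, Positions, and Tasks

There are $N\ge3r$ documents and $N$ positions. An **instance** is a pair $x=(z,\theta)$. The content $z$ takes one of $M$ values. The tuple $\theta=(\theta_1,\dots,\theta_r)$ lists distinct documents, one for each role in the argument. We write $\Gamma(x)=\{\theta_1,\dots,\theta_r\}$ for the set of needles.

A query is a bijection $\sigma$ from documents to positions. Its response is drawn afresh from
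$$P_{\sigma,x}=W\big(\,\cdot\mid z,\sigma(\theta_1),\dots,\sigma(\theta_r)\big).$$
The **channel** $W$ is known and has a finite output set. It is otherwise arbitrary. For example, a response may contain an answer and a set of cited positions, with any dependence among them.

Let $\mathcal W$ be the set of all laws $P_{\sigma,x}$. The channel is **$B$-bounded** if $P(y)\le B\,P'(y)$ for all $P,P'\in\mathcal W$ and all responses $y$.

A relabeling $g$ of the documents acts by $gx=(z,g\theta)$, so that $P_{\sigma,gx}=P_{\sigma g,x}$. Let $G_S$ be the group of relabelings that fix each document in $S$.

A **task** is an equivalence relation $\sim$ on instances that has at least two classes and is preserved by relabelings. An output $\hat x$ is correct if $\hat x\sim x$. Two examples are:

- **Question answering:** $x\sim y$ when their contents give the same answer.
- **Retrieval:** $M=1$, and $x\sim y$ when $\Gamma(x)=\Gamma(y)$.

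### 2.3 Batches and Budgets

A policy may be randomized. It chooses all the queries of a batch before it sees any of their responses. Let $T_b(\delta)$ be the least $T$ for which some policy always uses at most $b$ batches and $T$ queries, and errs with probability at most $\delta$ on every instance. The fully adaptive optimum is $T_\infty(\delta)=\min_bT_b(\delta)$.

The **high-confidence regime** means that the channel is $B$-bounded and $0<\delta\le\min\{1/N,1/16\}$. Unless stated otherwise, implied constants depend only on $r$, $M$ and, in this regime, $B$.

### 2.4 Conditional Diagnosticity

Write $H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$ for the squared Hellinger distance. A **pinning** of a set $S$ of documents is an injection $u$ from $S$ to positions. Define
$$d_u(x,y)=\mathbb E_\sigma\,H^2(P_{\sigma,x},P_{\sigma,y}),\qquad d_S(x,y)=\max_u d_u(x,y),$$
where $\sigma$ is uniform among the queries that extend $u$.

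Let $x^{i\to f}$ be the instance in which a distractor $f$ takes over the role of needle $i$. For $S\subseteq\Gamma(x)$ and $i\in\Gamma(x)\setminus S$, put
$$D_S(x,i)=d_S(x,x^{i\to f}),\qquad \Delta_S(x)=\min_{y\not\sim x}d_S(x,y).$$
By symmetry, the choice of $f$ does not matter. The **diagnosticity** $D_S(x,i)$ measures how visible needle $i$ is once $S$ is anchored. The **margin** $\Delta_S(x)$ measures how visible the answer is.

### 2.5 Anchoring Plans

A **$b$-batch plan** for $x$ is a chain $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_{b-1}\subseteq\Gamma(x)$. Its **width** is the least of the numbers
$$D_{S_{t-1}}(x,i)\quad(1\le t<b,\ i\in S_t\setminus S_{t-1})\qquad\text{and}\qquad\Delta_{S_{b-1}}(x).$$
The **bottleneck** of the task is
$$\kappa_b=\min_x\ \max_{b\text{-batch plans for }x}\ \text{width}.$$
Repeating a set in a plan does not change its width. Hence $\kappa_b$ is nondecreasing in $b$ and constant for $b\ge r+1$. We write $\kappa_\infty=\kappa_{r+1}$ and read $1/0$ as $\infty$.

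### 2.6 Computational Complexity

Consider the pairs $(x,y)$ with $S\subseteq\Gamma(x)$. The orbit of such a pair under $G_S$ is determined by the two contents, the roles of $S$ in $x$, and the coincidences between roles of $y$ and roles of $x$. So there are at most $M^2(r+1)^{2r}$ orbits. The function $u\mapsto d_u(x,y)$ depends only on the orbit. Let $U(S)$ contain one maximizer for each orbit.

Each $d_u$ averages over at most $N^{2r}$ placements, and there are at most $MN^r$ instances. For fixed $r$ and $M$, Algorithm 1 therefore runs in time polynomial in $N$ and $n_0$, given routines for likelihoods and Hellinger distances.

## 3. Theoretical Properties

All proofs are in Appendix A.

### 3.1 Query Complexity

**Theorem 3.1 (Query Complexity).** *Fix any channel, task and $b\in\{1,2,\dots,\infty\}$.*

*(a) For $0<\delta<1$, Algorithm 1 with $\min\{b,r+1\}$ batches gives*
$$T_b(\delta)\le(r+1)^{4r+1}M^2\left\lceil\frac4{\kappa_b}\log\frac{(r+1)MN^r}{\delta}\right\rceil.$$

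*(b) We have $T_b(1/3)\ge10^{-6}/(r^2\kappa_b)$.*

*(c) If the channel is $B$-bounded and $0<\delta<1/4$, then*
$$T_b(\delta)\ge\frac{\log(1/(4\delta))}{144\,B\,r^2\,\kappa_b}.$$

*In particular, in the high-confidence regime,*
$$T_b(\delta)=\Theta\!\left(\frac{\log(1/\delta)}{\kappa_b}\right).$$

**Corollary 3.2 (Anchoring Suffices).** *In the high-confidence regime, Algorithm 1 with $r+1$ batches needs $O(T_\infty(\delta))$ queries. On an arbitrary channel it reaches error $1/3$ with $O(\log N)\cdot T_\infty(1/3)$ queries.*

The fully adaptive bottleneck also has a form that does not mention plans.

**Proposition 3.3 (Shared-Needle Formula).** *For every channel and task,*
$$\frac{\kappa_\infty}4\ \le\ \min_{x\not\sim y}\,d_{\Gamma(x)\cap\Gamma(y)}(x,y)\ \le\ 9r^2\kappa_\infty .$$

**Interpretation.** To price a task, take two explanations with different answers. Pin the documents that both regard as needles, shuffle the rest, and measure how far apart the responses are. The closest pair sets the cost. In the high-confidence regime, a policy that updates a joint posterior after every call can improve on pinning and shuffling by only a constant factor.

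### 3.2 The Advantage of Sequential Placement

**Theorem 3.4 (Price of Few Batches).** *For every channel, task and finite $b$,*
$$\kappa_b\ge N^{-\lfloor r/b\rfloor}\kappa_\infty.$$
*In the high-confidence regime, therefore, $T_b(\delta)=O(N^{\lfloor r/b\rfloor})\,T_\infty(\delta)$.*

*Conversely, for every $r$ and $N\ge3r$ there is a $3^{2r+1}$-bounded question-answering task with $M=2$ such that, for every finite $b$ and throughout that regime,*
$$T_\infty(\delta)=\Theta(\log(1/\delta)),\qquad T_b(\delta)=\Theta\big(N^{\lfloor r/b\rfloor}\log(1/\delta)\big).$$

**Interpretation.** A stateless method has $b=1$. It can lose a factor of order $N^r$, whatever orderings and aggregation rule it uses. Even $r$ batches can lose a factor of order $N$, so the number $r+1$ in Corollary 3.2 is exact.

### 3.3 Many Needles and Many Contents

Some rapid growth in $r$ is unavoidable in Theorem 3.1(a). Suppose that the response shows the set of needle positions, and shows a hidden bit only when the needles occupy positions $1,\dots,r$ in role order. Then $\kappa_2=1$, yet learning the bit requires trying a constant fraction of the $r!$ orders.

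This growth comes from the formula. Pinning and shuffling itself has polynomial overhead.

**Theorem 3.5 (Polynomial Overhead).** *Let $\rho=r\log(r+1)+\log M$. For every channel and task with $T_\infty(1/3)<\infty$, and every $0<\delta\le1/3$, there is a policy with error at most $\delta$ such that:*

- *it uses $O(r\rho)$ batches;*
- *each query pins $O(r^3)$ documents and shuffles the rest uniformly;*
- *its budget is $O\big(r\rho\log(MN^r/\delta)\big)\cdot T_\infty(1/3)$.*

*In the high-confidence regime there is such a policy with budget $O(Br\rho^2)\cdot T_\infty(\delta)$. All implied constants in this theorem are absolute.*

**Interpretation.** The content $z$ can also specify which of several possible biases the model has. The theorem thus covers a finite class of candidate channels, with overhead polylogarithmic in the size of the class. The benchmark is the best policy facing the same uncertainty. We make no claim about running time here.

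### 3.4 Why Bounded Likelihood Ratios Matter

**Theorem 3.6 (A Nearly Logarithmic Loss).** *Let $N=2^n$ with $n$ sufficiently large, and suppose that $b\lceil\log_2(2n)\rceil\le n/5$. There is a deterministic channel for two-needle retrieval with*
$$T_\infty(0)\le2b\lceil\log_2(2n)\rceil\qquad\text{and}\qquad T_b(1/3)>n/5.$$

**Interpretation.** On unrestricted channels, any fixed number of batches can lose a factor $\Omega(\log N/\log\log N)$. So the first statement of Corollary 3.2 needs its boundedness hypothesis, and the second is tight up to $\log\log N$.

## 4. Worked Models

We report no experiments. Instead we evaluate the bottleneck in two families of retrieval tasks.

### 4.1 Interchangeable Needles

Say that the roles have $\tau$ **types** if they split into $\tau$ groups such that permuting roles within a group leaves $W$ unchanged.

**Proposition 4.1 (One Batch per Type).** *For retrieval with $\tau$ types, $\kappa_\tau\ge\kappa_\infty/4$.*

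Gold Panning models relevance as binary, so it has one type. Its positions are independent detectors, with drifts $\mu_j=\mathrm{KL}(\mathrm{Ber}(\mathrm{TPR}_j)\,\|\,\mathrm{Ber}(\mathrm{FPR}_j))$. Let $\bar\mu$ be their mean.

**Corollary 4.2 (Independent Detectors).** *Consider retrieval of a fixed number of needles with independent detectors. In the high-confidence regime, $T_b(\delta)=\Theta(\log(1/\delta)/\bar\mu)$ for every $b$.*

This bound is tight and makes no assumption on the drift that a policy achieves. One batch of uniform shuffles attains it, provided that responses are aggregated by likelihood. Anchoring may still gain more than a constant at constant error, or against majority voting.

### 4.2 A Chain of Hops

Give position $j$ an attention level $a_j\in[0,1]$, and let $J_p$ be the position of $\theta_p$. Positions are cited independently. A distractor is cited with probability $1/4$, and $\theta_p$ is cited with probability
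$$\tfrac14+\tfrac12\,a_{J_1}a_{J_2}\cdots a_{J_p}.$$
Thus a hop stands out only to the extent that it and all earlier hops are attended to. Put $\alpha=\frac1N\sum_ja_j^2$.

**Proposition 4.3 (Batches Divide the Exponent).** *Suppose that at least $2r$ positions have $a_j\ge1/2$. For every finite $b$ and $0<\delta\le\min\{1/N,1/16\}$,*
$$T_b(\delta)=\Theta\big(\alpha^{-\lceil r/b\rceil}\log(1/\delta)\big),$$
*with constants depending only on $r$.*

If attention is confined to a bounded number of positions at the two ends of the context, then $\alpha=\Theta(1/N)$. At error $1/N$, stateless methods then need $\Theta(N^r\log N)$ queries, while anchoring needs $\Theta(N\log N)$.

## 5. Related Work

**Position bias and reordering.** Byerly & Khashabi (2025) is the closest work. The view of reordering as active search, the use of a calibrated response model, and the anchoring principle are theirs. Uniform shuffling is the sampling rule of PSC (Tang et al., 2024). Our results concern the anchoring principle, and we do not analyze the particular rule of sorting by marginal belief.

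**Active hypothesis testing.** Chernoff (1959) obtained asymptotically optimal sequential designs for a fixed set of hypotheses. Later work treats adaptivity gains (Naghshvar & Javidi, 2013), anomaly search (Cohen & Zhao, 2015) and fixed horizons (Kartik et al., 2019). Our bounds hold for each number of batches, with constants independent of $N$.

Comparing a policy with a reference model in Hellinger distance is an established method (see Foster et al., 2021), and Lemma A.2 is a version of it. Theorem 3.5 adapts the halving argument of Hegedűs (1995) and the metric median of Nemirovski and Yudin (see Hsu & Sabato, 2016). Halving over all instances allows order $r\log N$ stages. The symmetry argument removes this dependence on $N$.

**Few relevant items and limited adaptivity.** Conditional diagnosticity is an analogue of influence in junta testing (Fischer et al., 2004). Likelihood union bounds are standard in group testing (Atia & Saligrama, 2012). Limited adaptivity has been studied for juntas (Damaschke, 2000) and hidden hypergraphs (Angluin & Chen, 2006). There, each item's bit is set freely, whereas documents compete for $N$ distinct positions.

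The example in Theorem 3.4 follows the pattern of pointer chasing (Nisan & Wigderson, 1993). Theorem 3.6 embeds a LeadingOnes problem, whose resistance to parallel search is known (Badkobeh et al., 2014).

## 6. Conclusion

For a fixed number of needles and contents, one bottleneck determines the cost of reasoning under position bias. It does so up to constants in the high-confidence regime, and up to $\log N$ at constant error on any channel. In the high-confidence regime, sequential querying is needed only to discover needles that reveal other needles or the answer.

The model assumes interchangeable distractors, fresh responses and a known finite family of channels. Our constants are not meant for practical use. A constant-factor formula at constant error, or for expected budgets, remains open for interacting needles.

## Impact Statement

This work is theoretical. It may help in deciding when calls to a language model can run in parallel. Its guarantees should not be applied to a deployed system without checking the assumptions above.

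## A. Proofs

**Setup and notation.** By adding queries whose responses are ignored, we may assume that a policy with budget $T$ makes exactly $T$ queries. We write $\mathrm{lik}(y)$ for the likelihood of instance $y$ on the current batch.

### A.1 Two Lemmas

**Lemma A.1 (Geometry of Pinning).**

1. *$\sqrt{d_S}$ is a pseudometric, and $d_S(gx,gy)=d_S(x,y)$ for $g\in G_S$.*
2. *If $S\subseteq S'$, then $N^{-|S'\setminus S|}d_{S'}\le d_S\le d_{S'}$.*
3. *If $S\subseteq\Gamma(x)$, $i\in\Gamma(x)\setminus S$ and $i\notin\Gamma(y)$, then $d_S(x,y)\ge D_S(x,i)/4$.*
4. *Let $S\subseteq S'\subseteq\Gamma(x)$, and suppose that $D_S(x,i)\le\kappa$ for all $i\in\Gamma(x)\setminus S'$. Then $d_S(x,hx)\le4r^2\kappa$ for all $h\in G_{S'}$.*

*Proof.* (1) Since $H$ is a metric, each $\sqrt{d_u}$ is a pseudometric by Minkowski's inequality. So is their maximum. If $\sigma$ is a uniform extension of $u$ and $g\in G_S$, then $\sigma g$ is also a uniform extension of $u$. This gives the invariance.

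(2) The value $d_u$ is the average of $d_{u'}$ over the extensions $u'$ of $u$ to $S'$, and there are at most $N^{|S'\setminus S|}$ of these. The upper bound follows. For the lower bound, let $u$ be the restriction of a maximizing $u'$.

(3) Choose $f\notin\Gamma(x)\cup\Gamma(y)$. The transposition of $i$ and $f$ lies in $G_S$, fixes $y$, and sends $x$ to $x^{i\to f}$. Hence $d_S(x^{i\to f},y)=d_S(x,y)$. The triangle inequality gives $\sqrt{D_S(x,i)}\le2\sqrt{d_S(x,y)}$.

(4) Move the roles held outside $S'$, one at a time, to documents outside $\Gamma(x)\cup\Gamma(hx)$. There is room because $N\ge3r$. Then move them, one at a time, to their documents in $hx$. This takes at most $2r$ steps.

Each step is the image, under an element of $G_{S'}\subseteq G_S$, of a pair $(x,x^{i\to f})$ with $i\notin S'$. So each step has length at most $\sqrt\kappa$ in the pseudometric $\sqrt{d_S}$. ∎

**Lemma A.2 (Simulation).** *Consider a policy with $T$ queries and error at most $\delta$ on every instance. Let $\omega$ be randomness that is independent of the policy's coins and determines an instance $X$.*

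*A simulator answers query $\sigma_s$ from a law $Q_s\in\mathcal W$ determined by $\omega$ and the interaction so far. Suppose that, against the simulator, the output is inequivalent to $X$ with probability at least $1/2$. Then, against the simulator,*
$$\mathcal E:=\mathbb E\sum_{s=1}^TH^2(Q_s,P_{\sigma_s,X})\ge\Lambda .$$
*One may take $\Lambda=10^{-5}$ if $\delta\le1/3$. One may take $\Lambda=\log(1/(4\delta))/(16B)$ if the channel is $B$-bounded.*

*Proof.* Let $\mathbb Q$ be the joint law of $\omega$, the coins and the responses under simulation. Let $\mathbb P$ be their law when the responses come from $X$. The error event $A$ has $\mathbb Q(A)\ge1/2$ and $\mathbb P(A)\le\delta$.

*Bounded channels.* For $P,Q\in\mathcal W$,
$$\mathrm{KL}(Q\|P)\le\sum_y\frac{(Q-P)^2}{P}=\sum_y(\sqrt Q-\sqrt P)^2\big(1+\sqrt{Q/P}\big)^2\le8B\,H^2(Q,P).$$
The chain rule and data processing give
$$8B\mathcal E\ge\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\tfrac12\log(1/\delta)-\log2,$$
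which is the second claim.

*Arbitrary channels.* Let $Y_s$ be the $s$-th response. Put $\xi_s=\sqrt{P_{\sigma_s,X}(Y_s)/Q_s(Y_s)}$ and $\eta_s=H^2(Q_s,P_{\sigma_s,X})$. Under $\mathbb Q$, given $\omega$, the coins and the earlier responses, $\xi_s$ has mean $1-\eta_s$, and $(\xi_s-1)^2$ has mean at most $2\eta_s$. Define
$$Z=\sum_s\eta_s,\qquad V=\sum_s(\xi_s-1)^2,\qquad R=\sum_s(\xi_s-1+\eta_s).$$
Then $\mathbb EZ=\mathcal E$ and $\mathbb EV\le2\mathcal E$. Also $\mathbb ER^2\le2\mathcal E$, because $R$ is a sum of martingale differences.

By the inequalities of Markov and Chebyshev, $Z$, $V$ and $|R|$ are all at most $1/30$ outside an event of probability $(30+60+1800)\mathcal E$. When they are, every $|\xi_s-1|<1/2$, so
$$\sum_s\log\xi_s\ge\sum_s\big[(\xi_s-1)-(\xi_s-1)^2\big]=R-Z-V\ge-0.1 .$$
The likelihood ratio $\prod_s\xi_s^2$ is then at least $0.8$. Hence $1/3\ge\mathbb P(A)\ge0.8\,(1/2-1890\,\mathcal E)$, which forces $\mathcal E\ge10^{-5}$. ∎

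### A.2 Proof of Theorem 3.1 (Query Complexity)

**Upper bound.** We may assume that $b\le r+1$ and $\kappa_b>0$. Let $n_0$ be the ceiling in (a).

At the start of a batch, $|L|\le r^2$, so at most $(r+1)^{2r}$ sets $S$ are used. Each has at most $M^2(r+1)^{2r}$ pinnings. Summing over the batches gives the stated budget.

Let $x$ be the true instance, and condition on the history before a batch. Suppose that $d_S(x,y)\ge\kappa_b/4$ for some $S\subseteq L\cap\Gamma(x)$. Some pinning in $U(S)$ attains $d_S(x,y)$. The queries of the batch are independent, so
$$\Pr[\mathrm{lik}(y)\ge\mathrm{lik}(x)]\le\mathbb E\sqrt{\frac{\mathrm{lik}(y)}{\mathrm{lik}(x)}}=\prod_u\big(1-d_u(x,y)\big)^{n_0}\le e^{-n_0\kappa_b/4},$$
where the product runs over the pinnings used in the batch. Take a union bound over instances and batches. With probability at least $1-\delta$, every batch $t$ satisfies
$$d_S(x,\hat x_t)<\kappa_b/4\quad\text{for all }S\subseteq L\cap\Gamma(x),\tag{1}$$
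where $L$ is the list at the start of that batch.

Assume (1), and take a plan $S_0,\dots,S_{b-1}$ for $x$ of width at least $\kappa_b$. We show by induction that $S_{t-1}\subseteq L$ at the start of batch $t$. This is trivial for $t=1$.

Suppose that it holds for some $t<b$, and let $i\in S_t\setminus S_{t-1}$. If $i\notin\Gamma(\hat x_t)$, then Lemma A.1(3) gives $d_{S_{t-1}}(x,\hat x_t)\ge\kappa_b/4$, contrary to (1). So $i$ joins $L$.

In the last batch, (1) gives $d_{S_{b-1}}(x,\hat x_b)<\Delta_{S_{b-1}}(x)$. Therefore $\hat x_b\sim x$.

**Lower bounds.** It suffices to treat finite $b$, since the constants do not depend on $b$ and $\kappa_b\le\kappa_\infty$.

*Step 1: a hard pair.* Write $\kappa=\kappa_b$, and let $x$ attain the minimum that defines it. Put $S_0=\emptyset$ and
$$S_t=S_{t-1}\cup\{i\in\Gamma(x)\setminus S_{t-1}:D_{S_{t-1}}(x,i)>\kappa\}.$$
The plan $S_0,\dots,S_{b-1}$ has width at most $\kappa$, while all its diagnosticities exceed $\kappa$. So its margin is at most $\kappa$. That is, some $x'\not\sim x$ has $d_{S_{b-1}}(x,x')\le\kappa$.

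Let $1\le t\le b$ and $h\in G_{S_t}$. Lemma A.1(4) gives $d_{S_{t-1}}(hx,x)\le4r^2\kappa$. Lemma A.1(2) gives $d_{S_{t-1}}(x,x')\le\kappa$. By the triangle inequality,
$$d_{S_{t-1}}(hx,y)\le9r^2\kappa\qquad\text{for }y\in\{x,x'\}.\tag{2}$$

*Step 2: a simulator.* Draw a uniform relabeling $g$. For all $s\le T$ and $t\le b$, independently draw $h_{s,t}$ uniformly from $G_{S_t}$. If query $\sigma_s$ belongs to batch $t$, answer it from
$$Q_s=P_{\sigma_s,\;g h_{s,t}x}.$$

Given $g$, the products $gh_{s,t}$ are independent, and $gh_{s,t}$ is uniform among the relabelings that agree with $g$ on $S_t$. So the law of everything the policy sees before batch $t$ depends on $g$ only through $g|_{S_{t-1}}$.

Condition on the policy's coins, the responses before batch $t$, and $g|_{S_{t-1}}$. The queries of batch $t$ are now fixed. The relabeling $g$ is still uniform given its restriction, and it is independent of the $h_{s,t}$. Thus $\sigma_sg$ is a uniform extension of a fixed pinning of $S_{t-1}$. For $y\in\{x,x'\}$ and each query of the batch, (2) bounds the conditional expectation:
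$$\mathbb E\,H^2(Q_s,P_{\sigma_s,gy})=\mathbb E\,H^2(P_{\sigma_sg,\,h_{s,t}x},P_{\sigma_sg,\,y})\le9r^2\kappa .$$

*Step 3: conclusion.* Since $gx\not\sim gx'$, every output is wrong for at least one of them. So for one fixed $y\in\{x,x'\}$, the output is inequivalent to $gy$ with probability at least $1/2$. Lemma A.2 with $X=gy$ gives $9r^2\kappa T\ge\Lambda$. The two values of $\Lambda$ prove (b) and (c).

In the high-confidence regime, $\log N\le\log(1/\delta)$ and $\log(1/(4\delta))\ge\frac12\log(1/\delta)$. Since also $\kappa_b\le1$, parts (a) and (c) match up to constants. ∎

Corollary 3.2 follows because $\kappa_{r+1}=\kappa_\infty$.

### A.3 Proof of Proposition 3.3 (Shared-Needle Formula)

Let $x\not\sim y$ and $K=\Gamma(x)\cap\Gamma(y)$. Take a plan for $x$ of width at least $\kappa_\infty$. If all its sets lie in $K$, then the margin condition and Lemma A.1(2) give $d_K(x,y)\ge\kappa_\infty$.

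Otherwise, let $S_t$ be the first set not contained in $K$, and take $i\in S_t\setminus K$. Then $i\notin\Gamma(y)$. Lemma A.1(2) and (3) give $d_K(x,y)\ge d_{S_{t-1}}(x,y)\ge\kappa_\infty/4$.

For the upper bound, apply Step 1 of §A.2 with $b=r+1$. The chain grows strictly until it stabilizes, so $S_{r+1}=S_r=:S$. Choose $h\in G_S$ that moves $\Gamma(x)\setminus S$ outside $\Gamma(x)\cup\Gamma(x')$.

The instance $hx$ is inequivalent to at least one $y\in\{x,x'\}$, and $\Gamma(hx)\cap\Gamma(y)\subseteq S$. By (2) and Lemma A.1(2), the pair $(hx,y)$ has value at most $9r^2\kappa_\infty$. ∎

### A.4 Proof of Theorem 3.4 (Price of Few Batches)

Put $\ell=\lfloor r/b\rfloor$, so that $b\ell<r+1\le b(\ell+1)$.

**The inequality.** Fix $x$ and a plan of width at least $\kappa_\infty$. List its needles $i_1,\dots,i_k$ in order of entry, and put $A_p=\{i_1,\dots,i_p\}$. By Lemma A.1(2), $D_{A_{p-1}}(x,i_p)\ge\kappa_\infty$ for each $p$. Also $\Delta_{A_k}(x)\ge\kappa_\infty$.

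Define a $b$-batch plan by $S_t=A_{\min\{k,\,t(\ell+1)\}}$. If $i_p\in S_t\setminus S_{t-1}$, then $S_{t-1}\subseteq A_{p-1}$ and $|A_{p-1}\setminus S_{t-1}|\le\ell$. Likewise $|A_k\setminus S_{b-1}|\le\ell$. By Lemma A.1(2), this plan has width at least $N^{-\ell}\kappa_\infty$.

**The example.** The task is to find $z\in\{0,1\}$. Call $\theta_p$ *in place* if it sits at position $p$. The response consists of the following independent bits.

- The position of $\theta_p$ is cited with probability $3/4$ if $\theta_1,\dots,\theta_{p-1}$ are all in place. Every other position is cited with probability $1/4$.
- An answer bit equals $z$ with probability $3/4$ if all the needles are in place. Otherwise it is fair.

Any two response laws differ in at most $2r+1$ bits, so the channel is $3^{2r+1}$-bounded.

Pin $\theta_1,\dots,\theta_{p-1}$ in place. Replacing $\theta_p$ then lowers the citation probability at its position from $3/4$ to $1/4$. Now pin all the needles in place. The answer bit equals $z$ with probability $3/4$ under $x$, and with probability at most $1/2$ under any $y\not\sim x$. Hellinger distance is at least that of any marginal, so $\kappa_\infty$ is at least an absolute constant.

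Next take any $b$-batch plan. Regard the answer and the needles outside $S_{b-1}$ as entering at step $b$. There are $r+1$ items in all, so some step $t$ has at least $\ell+1$ entrants.

- If $t<b$, let $\theta_p$ be the entrant of largest index. At least $\ell$ of its predecessors lie outside $S_{t-1}$. Replacing $\theta_p$ changes the response law only when all its predecessors are in place.
- If $t=b$, at least $\ell$ needles lie outside $S_{b-1}$. Flipping $z$ changes the response law only when all the needles are in place.

In either case $\ell$ specified shuffled documents must land on specified positions. This has probability at most $(N-r)^{-\ell}$. Hence $\kappa_b\le(N-r)^{-\ell}$. Together with the inequality above, this gives $\kappa_b=\Theta(N^{-\ell})$, and Theorem 3.1 completes the proof. ∎

### A.5 Proof of Theorem 3.5 (Polynomial Overhead)

Take an optimal policy with budget $T=T_\infty(1/3)$, or with budget $T=T_\infty(\delta)$ for the high-confidence claim. Let $\Lambda$ be the corresponding value in Lemma A.2, and put $\lambda=\Lambda/T$. For a distribution $q$ on queries, write $d_q(x,y)=\mathbb E_{\sigma\sim q}H^2(P_{\sigma,x},P_{\sigma,y})$.

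**Step 1: a design for each reference.** Let $L$ be a set of documents. Let $Q_\sigma\in\mathcal W$ depend only on $\sigma|_L$. We claim that there are a distribution $q$, invariant under $\sigma\mapsto\sigma g$ for $g\in G_L$, and a class $a$ of the task such that
$$\mathbb E_{\sigma\sim q}H^2(Q_\sigma,P_{\sigma,x})\ge\lambda\qquad\text{for all }x\notin a.\tag{3}$$
The invariance says that $q$ pins $L$ at random and shuffles the rest uniformly.

To prove the claim, draw $g$ uniformly from $G_L$. Replace each query $\sigma$ of the optimal policy by $\sigma g$, and replace its output $\hat x$ by $g^{-1}\hat x$. This preserves the error guarantee.

Run the modified policy against the laws $Q_\sigma$, and let $q$ be the law of a uniformly chosen query. Since $Q_{\sigma g}=Q_\sigma$, the run of the original policy is independent of $g$. So $q$ is invariant.

Let $a$ be the class that is output most often. Every other class is output with probability at most $1/2$, so Lemma A.2 gives (3). In particular, $\lambda\le1$.

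**Step 2: a median reference.** A *pattern* is an orbit of $G_L$ on instances. There are at most $M(|L|+1)^r$ patterns. Given a nonempty set $\mathcal V$ of patterns, let $\nu$ choose a uniform pattern in $\mathcal V$ and then a uniform instance $y$ in it.

Fix $\sigma$. For $P\in\mathcal W$, let $\mathrm{rad}(P)$ be the least radius of a closed $H$-ball around $P$ that contains $P_{\sigma,y}$ with $\nu$-probability greater than $1/2$. Let $Q_\sigma$ minimize $\mathrm{rad}$, with ties broken by a fixed order on $\mathcal W$. Since $\nu$ is $G_L$-invariant, $Q_\sigma$ depends only on $\sigma|_L$.

Any two such balls intersect, so $H(P,Q_\sigma)\le2\,\mathrm{rad}(P)$. Consequently, for all $x$ and $\sigma$,
$$\nu\{y:H^2(P_{\sigma,x},P_{\sigma,y})\ge\tfrac14H^2(P_{\sigma,x},Q_\sigma)\}\ge\tfrac12.\tag{4}$$

Take $(q,a)$ from Step 1, and let $x\notin a$. Give each query $\sigma$ the weight $q(\sigma)H^2(P_{\sigma,x},Q_\sigma)$. The total weight is at least $\lambda$.

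Let $\phi(y)$ be the fraction of this weight on which the inequality inside (4) holds. Then $0\le\phi\le1$ and $\mathbb E_\nu\phi\ge1/2$. So $\phi\ge1/4$ with probability at least $1/3$, and therefore
$$\nu\{y:d_q(x,y)\ge\lambda/16\}\ge1/3.\tag{5}$$

**Step 3: the policy.** Start with $L=\emptyset$ if $N\ge30r^3$. Otherwise let $L$ contain all documents. Run $2r+1$ phases. Each phase starts with $\mathcal V$ equal to the set of all patterns and repeats the following.

1. Obtain $(q,a)$ from $\mathcal V$ as in Step 2. Make one batch of $\lceil24\beta/\lambda\rceil$ independent queries from $q$, where $\beta$ is set below.
2. Call an instance *plausible* if its log-likelihood on this batch is within $\beta$ of the maximum. Mark the patterns of $\mathcal V$ that have no plausible member.
3. If at least $|\mathcal V|/8$ patterns are marked, delete them and repeat. If none remain, stop with an arbitrary output.
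4. Otherwise cast a vote for $a$, and choose a plausible representative of each unmarked pattern. Add to $L$ every document that is a needle in at least $|\mathcal V|/(8r)$ representatives. End the phase.

Finally, output an instance from the class with the most votes.

Each phase adds at most $8r^2$ documents to $L$. If $N\ge30r^3$, then $|L|\le16r^3$ whenever a query is made. In both cases $|L|=O(r^3)$, so there are $e^{O(\rho)}$ patterns and a phase has $O(\rho)$ batches.

Let $K=O(r\rho)$ bound the total number of batches, and put $\beta=\log(2KMN^r/\delta)$. Then $\beta=O(\log(MN^r/\delta))$, and the budget is $O(K\beta T/\Lambda)$. This is the first claimed bound. In the high-confidence regime $\beta/\Lambda=O(B\rho)$, which gives the second.

**Step 4: correctness.** Let $x$ be the true instance, and consider one batch. By Markov's inequality, each $y$ has $\mathrm{lik}(y)>e^\beta\,\mathrm{lik}(x)$ with probability at most $e^{-\beta}$.

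Call $y$ *far* if $d_q(x,y)\ge\lambda/16$. For far $y$, the square-root bound of §A.2 gives
$$\Pr[\mathrm{lik}(y)\ge e^{-\beta}\,\mathrm{lik}(x)]\le e^{\beta/2}e^{-24\beta/16}=e^{-\beta}.$$
So with probability at least $1-\delta$, in every batch $x$ is plausible and no far instance is plausible. Assume this event. The pattern of $x$ is never deleted, so every phase casts a vote.

We show that each wrong vote adds a new needle of $x$ to $L$. Call $y$ *generic* if $\Gamma(y)\cap\Gamma(x)\subseteq L$. Two generic members of one pattern differ by an element of $G_{L\cup\Gamma(x)}$, which preserves both $x$ and $q$. So within a pattern, either all generic members are far or none is.

If $L$ contains all documents, every instance is generic. Otherwise the nongeneric instances have $\nu$-probability at most $r^2/(N-|L|)\le1/12$.

Suppose that the vote is wrong, so that $x\notin a$. By (5), far generic instances have $\nu$-probability at least $1/4$. Hence at least $|\mathcal V|/4$ patterns have no plausible generic member. Fewer than $|\mathcal V|/8$ patterns were marked, so more than $|\mathcal V|/8$ representatives are nongeneric.

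Each nongeneric representative contains a needle from $\Gamma(x)\setminus L$. One such needle therefore occurs in more than $|\mathcal V|/(8r)$ representatives, and it joins $L$.

Thus at most $r$ of the $2r+1$ votes are wrong, and the output is correct. ∎

### A.6 Proof of Theorem 3.6 (A Nearly Logarithmic Loss)

Put $\ell=\lceil\log_2(2n)\rceil$, $m=b\ell$ and $T=\lfloor n/5\rfloor$. Identify both documents and positions with $\mathbb F_2^n$.

A vector $w\in\mathbb F_2^m$, padded with zeros, acts on ordered pairs of distinct positions by translating both entries. The $\Pi=N(N-1)$ pairs split into orbits of size $2^m$. The *address* of a pair is the first $m$ bits of its first entry.

Assign a *key* in $\mathbb F_2^m$ to each orbit. If the address of the pair of needle positions equals the key of its orbit, the channel reveals the pair. Call this a *hit*. Otherwise the channel returns the parity of the length of the longest common prefix of the address and the key.

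**An adaptive policy.** Use the queries $\sigma_w(i)=i+w$. The needle positions stay in one orbit. The prefix length equals that of $w$ and $w^*$, where $w^*$ is the key of that orbit plus the address of $\theta$.

Suppose that the first $p\le m-2$ bits of $w^*$ are known. Query this prefix followed by $00$, and then followed by $01$, padding with zeros. If $w^*_{p+1}=1$, both prefix lengths are $p$. If $w^*_{p+1}=0$, one of them is exactly $p+1$. So two queries give either a hit or the next bit.

Once $m-1$ bits are known, two more queries guarantee a hit. Hence $T_\infty(0)\le2m$ for every choice of keys.

**One batched policy against random keys.** Choose the keys independently and uniformly. Fix $\theta$ and a deterministic policy with $b$ batches and $T$ queries.

Consider a truncated run, in which each query of batch $t$ receives the parity of $\min\{\text{prefix length},\,t\ell\}$. In this run the queries of batch $t$ depend only on the first $(t-1)\ell$ bits of the keys. Each therefore reaches prefix length $t\ell$ with conditional probability at most $2^{-\ell}$.

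If no query does so, the real run equals the truncated run and has no hit. So a hit occurs with probability at most $T2^{-\ell}\le1/10$.

**All batched policies at once.** Up to its first hit, the policy's queries are described by a binary tree with fewer than $2^T$ nodes, each labelled by a query. Let $F$ be the fraction of pairs $\theta$ for which this tree produces a hit. We have shown that $\mathbb EF\le1/10$.

Changing one key affects only those $\theta$ that some query in the tree maps into its orbit. So it changes $F$ by at most $2^{T+m}/\Pi$.

McDiarmid's inequality (1989) concerns a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. It states that the function exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/\sum_ic_i^2)$. There are $\Pi/2^m$ keys, and $2T+m\le3n/5$. Therefore
$$\Pr[F\ge1/5]\le\exp\!\big(-\Pi/(50\cdot2^{2T+m})\big)\le\exp(-N^{7/5}/100).$$

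There are at most $(N!)^{2^T}\le\exp(N^{6/5}\log N)$ trees. For large $N$, some choice of keys thus has $F<1/5$ for every deterministic policy with $b$ batches and $T$ queries.

Fix these keys. Without a hit, such a policy has at most $2^T$ possible outputs, and each is correct for two pairs $\theta$. Its success probability for uniform $\theta$ is at most $1/5+2^{T+1}/\Pi<2/3$. Averaging over coins gives the same bound for randomized policies. So $T_b(1/3)\ge T+1>n/5$. ∎

### A.7 Proofs for the Worked Models

In a retrieval task all instances are relabelings of one another, so fix one instance $x$. Consider chains $\emptyset=S_0\subseteq\dots\subseteq S_b=\Gamma(x)$, and define
$$\tilde\kappa_b=\max_{\text{chains}}\ \min\{D_{S_{t-1}}(x,i):1\le t\le b,\ i\in S_t\setminus S_{t-1}\}.$$
This is constant for $b\ge r$, and we call that value $\tilde\kappa_\infty$. We claim that
$$\tilde\kappa_b/4\le\kappa_b\le\tilde\kappa_b.\tag{6}$$

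For the upper bound, extend an optimal plan by $S_b=\Gamma(x)$. Since $x^{i\to f}\not\sim x$, every remaining needle has $D_{S_{b-1}}(x,i)\ge\Delta_{S_{b-1}}(x)$.

For the lower bound, drop the last set from an optimal chain. Any $y\not\sim x$ omits some needle $i$ of $x$, say with $i\in S_t\setminus S_{t-1}$. Lemma A.1(2) and (3) give $d_{S_{b-1}}(x,y)\ge d_{S_{t-1}}(x,y)\ge\tilde\kappa_b/4$.

**Proof of Proposition 4.1.** Build a chain by adding, at each step, all needles whose diagnosticity given the current set is at least $\tilde\kappa_\infty$. By Lemma A.1(2) and induction, each of its sets contains the corresponding set of an optimal chain. So it reaches $\Gamma(x)$, and it grows strictly until then.

If $i,i'\notin S$ have the same type, transposing them shows that $D_S(x,i)=D_S(x,i')$. Each step therefore adds whole types, and $\tau$ steps suffice. Thus $\tilde\kappa_\tau=\tilde\kappa_\infty$, and (6) gives the result. ∎

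**Proof of Corollary 4.2.** Let $\eta_j=H^2(\mathrm{Ber}(\mathrm{TPR}_j),\mathrm{Ber}(\mathrm{FPR}_j))$, and let $\bar\eta$ be the mean of these values. Moving a needle from position $j$ to a distractor's position $j'$ gives squared Hellinger distance $1-(1-\eta_j)(1-\eta_{j'})$. Hence $\bar\eta\le D_\emptyset(x,i)\le2\bar\eta$.

There is one type, so the preceding proof and (6) give $\kappa_b=\Theta(\bar\eta)$ for every $b$. Finally $2\eta_j\le\mu_j\le8B\eta_j$, by the standard bound $\mathrm{KL}\ge2H^2$ and the computation in Lemma A.2. Now apply Theorem 3.1. ∎

**Proof of Proposition 4.3.** The channel is $3^{2r}$-bounded. For product laws, $H^2$ lies between the maximum and the sum of the coordinate values. For Bernoulli parameters in $[1/4,3/4]$, each coordinate value is comparable to the squared difference of the parameters.

Replace $\theta_p$ by a distractor at position $j'$, and put $A=\prod_{k<p}a_{J_k}$. The citation probability changes by $Aa_{J_p}/2$ at $J_p$ and by $Aa_{j'}/2$ at $j'$. At each later needle it changes by at most $A|a_{J_p}-a_{j'}|/2$. No other probability changes. So
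$$H^2=\Theta\big(A^2(a_{J_p}^2+a_{j'}^2)\big).$$
When $\theta_p$ is not pinned, $J_p$ and $j'$ are exchangeable given the other needle positions. Therefore
$$D_S(x,\theta_p)=\Theta\Big(\max_u\ \mathbb E\prod_{k\le p}a_{J_k}^2\Big).$$

Place the unpinned needles one at a time. At each placement fewer than $r$ positions are occupied, and they contribute at most $r$ to $\sum_ja_j^2$. The free positions contribute at least $r/4$, by hypothesis. So each unpinned factor has conditional mean between $\alpha/5$ and $2\alpha$.

Each pinned factor is at most $1$, and all of them can be made at least $1/4$. Hence
$$D_S(x,\theta_p)=\Theta\big(\alpha^{|\{\theta_1,\dots,\theta_p\}\setminus S|}\big).$$

Adding the needles in consecutive blocks of size at most $\lceil r/b\rceil$ gives $\tilde\kappa_b=\Omega(\alpha^{\lceil r/b\rceil})$. Conversely, some step of any chain adds at least $\lceil r/b\rceil$ needles, and the one of largest index has diagnosticity $O(\alpha^{\lceil r/b\rceil})$. The result follows from (6) and Theorem 3.1. ∎
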